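\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Ly}{\mathcal L}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bz}{\mathbf z}

\begin{document}
\title{Global Superlinear Convergence of Quantized Decentralized Consensus ALADIN}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consensus ALADIN (C-ALADIN) solves consensus optimization problems by alternating local minimizations with a quadratic program built from Hessian approximations. For smooth strongly convex costs, Du, Wang, Johansson and Rikos proved that its quantized version on a directed graph converges linearly to a neighborhood of the optimum, provided that the Hessian approximations are constant. We give a closed-form secant update of these matrices and a quantization rule under which the method converges globally to the exact optimum, and does so superlinearly whenever the costs are twice continuously differentiable near it. With Lipschitz Hessians, the squared error after $k$ iterations is at most $(K/k)^k$ for a constant $K$. Without second derivatives, the asymptotic contraction factor is at most $(\sqrt{\kappa_*}-1)/(\sqrt{\kappa_*}+1)$, where $\kappa_*$ is the local condition number after optimal preconditioning at each agent. The method needs no line search, Hessian evaluation or curvature constants, and it admits a common nonsmooth convex term. In dimension $n$, iteration $k$ aggregates on average $O(n)$ integers of $O(\log k)$ bits.
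\end{abstract}

\section{Introduction}
In consensus optimization, a network of agents minimizes a sum of private costs by exchanging messages. Communication is usually the scarce resource, so one wants few iterations and short messages. Curvature information reduces the number of iterations, but it is costly to transmit and can destroy global convergence.

The Augmented Lagrangian based Alternating Direction Inexact Newton (ALADIN) method \cite{HFD} was designed to use such information. Du, Wang, Johansson and Rikos \cite{DWJR} developed a consensus form, C-ALADIN, and versions of it for directed graphs with quantized links. Their global result for that setting \cite[Theorem 4]{DWJR} concerns smooth strongly convex costs and the constant Hessian approximations $B_i=\rho I$. It bounds the squared primal-dual error $\Ly_k$ by
\begin{equation}\label{eq:old}
\Ly_{k+1}\le \frac{\Ly_k}{1+\delta}+O(N\sqrt n\,\Delta)
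\end{equation}
for some $\delta>0$, where $N$ is the number of agents, $n$ the dimension and $\Delta$ the quantization level. When the $B_i$ are updated, their guarantees are only local. This paper shows that the $B_i$ can be updated throughout the run, and that this turns \eqref{eq:old} into exact and superlinear global convergence.

\subsection{Literature Review}
The closest work after \cite{DWJR} is \cite{CAPTAIN}, which keeps C-ALADIN globally convergent under Hessian updates. It uses a coordinator and real-valued messages, and its test admits only finitely many updates. On quantized digraphs, a linearized alternating direction method of multipliers (ADMM) \cite{Han} and an accelerated gradient method \cite{Wu} converge linearly to a neighborhood of the optimum. Shrinking quantizers \cite{BL} are known to restore exact linear convergence \cite{MSL,MSC,LKH}.

With constant matrices, C-ALADIN is Peaceman--Rachford splitting. Its contraction factor and the offline choice of its metric are studied in \cite{GB}; see \cite{PW} for the consensus case. Classical analyses of varying penalties assume that the changes are summable \cite{HYW,LT}. Two other approaches work with envelope functions: \cite{TSP} performs a line search along quasi-Newton directions, and \cite{ZGU} views splitting as preconditioned gradient descent on an envelope and learns the preconditioner online, following \cite{GCYU}. We also use a regret bound, but we apply it to the penalty matrices inside the local problems and use no envelope.

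Global superlinear quasi-Newton rates were derived from regret bounds in \cite{JJM}. Recent centralized methods combine them with an accelerated linear rate when the strong convexity modulus is known \cite{MP}, or reach faster superlinear rates through specially chosen curvature pairs \cite{KMT}. On digraphs, the Newton methods of \cite{ZYB} converge globally and superlinearly. They require exact Hessians, known curvature constants and real-valued messages, and no explicit rate is given for the variant with $O(n)$-sized messages. We know of no earlier explicit global superlinear rate for an ALADIN method, or for a Hessian-free method on a quantized digraph.

Several of our tools are borrowed. The fitting criterion $s^\top Xs+y^\top X^{-1}y$ is due to Li \cite{Li}, and its solution by a matrix geometric mean also appears in \cite{ZHS}. We use the be-the-leader argument \cite{KV} and a log-determinant potential as in \cite{HAK}. Refreshing matrices once every $n$ iterations follows \cite{DCJ}.

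\subsection{Main Contributions}
\noindent\textbullet\ \textbf{A secant update suited to C-ALADIN.} The contraction in one iteration is governed by Li's criterion at the current secant pair (Lemma~\ref{lem:step}). Minimizing a normalized sum of these criteria has logarithmic regret, and the total change of the metric is also logarithmic (Lemma~\ref{lem:regret}). No step or update has to be rejected.

\noindent\textbullet\ \textbf{Exact global convergence.} For the cost functions of \cite[Theorem 4]{DWJR} and any choice of parameters, Algorithm~\ref{alg} converges to the exact optimum. Asymptotically it attains the contraction factor that \cite{GB} guarantees for the best constant matrices, with no loss in the exponent (Theorem~\ref{thm:global}).

\noindent\textbullet\ \textbf{Global superlinear convergence.} The same iterates converge superlinearly if the Hessians are continuous near the optimum. If they are Lipschitz, an explicit bound holds from the first iteration (Theorem~\ref{thm:super}).

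\noindent\textbullet\ \textbf{Short messages and non-convex costs.} Word lengths grow only logarithmically in $k$ (Theorem~\ref{thm:bits}). Under the second-order condition of \cite[Theorems 1 and 5]{DWJR}, convergence is locally superlinear for non-convex costs, without an accurate initial Hessian approximation (Theorem~\ref{thm:local}).

\textbf{Paper Organization.} Sections~\ref{sec:not} and~\ref{sec:prob} set up the problem. Section~\ref{sec:from} derives the update, and Section~\ref{sec:alg} states the algorithm and its guarantees. Section~\ref{sec:ex} gives two examples and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Notation and Preliminaries}\label{sec:not}
\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|a\|_B^2=a^\top Ba$. A superscript $[k]$ marks the iteration. Dropping the agent index stacks vectors into $\R^m$, where $m=Nn$, and forms block-diagonal matrices. For $z\in\R^n$, $\bz\in\R^m$ consists of $N$ copies of $z$. A \emph{metric} is a matrix $A=\operatorname{diag}(A_1,\dots,A_N)\succ0$. For metrics $B,B'$, let $\operatorname{dist}(B,B')$ be the least $\delta\ge0$ with $e^{-\delta}B\preceq B'\preceq e^\delta B$.

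\textbf{Graph Theory.} The agents $\mathcal V=\{1,\dots,N\}$, $N\ge2$, are the nodes of a digraph $\mathcal G$ of diameter $D$. If $\mathcal G$ is strongly connected, $D$ rounds of max-consensus give every agent the maximum of locally held integers.

\textbf{Quantization.} We write $\lfloor b\rfloor_\Delta=\Delta\lfloor b/\Delta\rfloor$, entrywise. The finite-time quantized average consensus protocol (FQAC) has the following guarantee \cite[Algorithm 2 and Lemma 2]{DWJR}, \cite{RHJ}. On a strongly connected digraph with known $D$, given inputs in $\R^d$ and a level $\Delta$, it stops with probability one and returns a vector within $2\sqrt d\,\Delta$ of the average.

Apply FQAC to integer inputs with $\Delta=1/(5Nd)$. Then $N$ times the output is within $2/5$ of the sum, so rounding gives the sum exactly. Thus, for any common level $\Delta'$, the agents can compute $\sum_i\lfloor b_i\rfloor_{\Delta'}$ exactly by exchanging integers. This operation and max-consensus are our only means of communication.

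\section{Problem Formulation}\label{sec:prob}
Agent $i$ holds $f_i:\R^n\to\R$, and all agents know a closed proper convex function $h$. They seek to solve
\begin{equation}\label{eq:P}
\min_{x,z}\ \sum_{i=1}^Nf_i(x_i)+h(z)\quad\text{s.t.}\quad x_i=z,\quad i\in\mathcal V,
\end{equation}
with quantized messages along the edges of $\mathcal G$. The problem of \cite{DWJR} is the case $h=0$. A general $h$ covers constraints and regularizers such as the $\ell_1$ norm.

\subsection*{Operational Assumptions}
\begin{assumption}[Network]\label{as:net}
The digraph $\mathcal G$ is strongly connected, and the agents know $D$ and $N$.
\end{assumption}
For $h=0$, knowledge of $N$ can be dropped (Remark~\ref{rem:N}).

\begin{assumption}[Strong Convexity and Smoothness]\label{as:sc}
Each $f_i$ is $\mu_i$-strongly convex, $\mu_i>0$, and has an $L_i$-Lipschitz gradient.
\end{assumption}
Put $\mu=\min_i\mu_i$, $L=\max_iL_i$ and $\kappa=L/\mu$. The agents need not know these constants. Let $z^*$ be the solution, $x^*=\bz^*$ and $\lambda_i^*=-\nabla f_i(z^*)$, so that $\sum_i\lambda_i^*\in\partial h(z^*)$. For a parameter $\rho>0$, we use the Lyapunov function of \cite{DWJR},
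\[
\Ly_k=\rho N\|z^{[k]}-z^*\|^2+\frac1\rho\|\lambda^{[k]}-\lambda^*\|^2,
\]
and we bound the error $\mathcal E_k=\max\{\Ly_k,\ \rho\|x^{[k]}-x^*\|^2\}$.

If $s$ is the difference of two points of $\R^m$ and $y$ is the difference of the stacked gradients, Assumption~\ref{as:sc} gives the standard inequalities
\begin{equation}\label{eq:coco}
\mu\|s\|^2\le s^\top y,\qquad \|y\|^2\le L\,s^\top y .
\end{equation}

For a metric $A$ and an open convex set $U\subseteq\R^n$, let $\kappa(A,U)$ be the least $t^2$, $t\ge1$, such that
\[
f_i-\tfrac1{2t}\|\cdot\|_{A_i}^2\quad\text{and}\quad \tfrac t2\|\cdot\|_{A_i}^2-f_i
\]
are convex on $U$ for all $i$. Let $\kappa_*$ be the infimum of $\kappa(A,U)$ over all $A$ and all $U\ni z^*$. The choice $A_i=\sqrt{\mu_iL_i}\,I$ shows that $\kappa_*\le\max_iL_i/\mu_i$. Finally, let
\[
q(t^2)=\frac{t-1}{t+1}.
\]
Then $q(\kappa(A,\R^n))$ is the contraction factor given by \cite{GB} for the constant metric $A$ and exact communication.

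\section{From Constant to Learned Hessian Approximations}\label{sec:from}
Given local points $x_i$, gradients $g_i$ and matrices $B_i\succ0$, C-ALADIN with $h=0$ computes \cite[(14)]{DWJR}
\begin{equation}\label{eq:CA}
\begin{gathered}
z^+=\Big(\sum_iB_i\Big)^{-1}\sum_i(B_ix_i-g_i),\qquad \lambda_i^+=B_i(x_i-z^+)-g_i,\\
x_i^+=\arg\min_{\xi}\ f_i(\xi)+(\lambda_i^+)^\top \xi+\tfrac12\|\xi-z^+\|_{B_i}^2,\qquad g_i^+=\nabla f_i(x_i^+).
\end{gathered}
\end{equation}
With $s=x^+-x$ and $y=g^+-g$, the optimality conditions give $2(\bz^+-x)=s+B^{-1}y$ and $2(x^+-\bz^+)=s-B^{-1}y$. Hence, for $s\ne0$,
\[
\frac{\|x^+-\bz^+\|_B^2}{\|x-\bz^+\|_B^2}=\psi\Big(\frac{2s^\top y}{s^\top Bs+y^\top B^{-1}y}\Big),\qquad \psi(p):=\frac{1-p}{1+p}.
\]
A good metric therefore makes $s^\top Bs+y^\top B^{-1}y$ small. A weighted sum of such terms has the form $\tr(SB)+\tr(YB^{-1})$. It separates across agents and has a closed-form minimizer.

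\begin{lemma}[Geometric Mean]\label{lem:gm}
For $S,Y\succ0$, let
\[
B=G(S,Y):=S^{-1/2}(S^{1/2}YS^{1/2})^{1/2}S^{-1/2},
\]
the unique positive definite solution of $BSB=Y$. Put $W=B^{1/2}SB^{1/2}=B^{-1/2}YB^{-1/2}$.
\begin{enumerate}
\item[(a)] $G$ is nondecreasing in $Y$ and nonincreasing in $S$, and $G(aS,bY)=\sqrt{b/a}\,G(S,Y)$ for $a,b>0$.
\item[(b)] If $X=B^{1/2}e^\Gamma B^{1/2}$ with $\Gamma$ symmetric, then
\[
\tr(SX)+\tr(YX^{-1})\ge2\tr W+\lambda_{\min}(W)\|\Gamma\|^2,
\]
with equality at $X=B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from operator monotonicity of the square root and from $G(S,Y)^{-1}=G(Y,S)$. In (b), the left side equals $\tr W(e^\Gamma+e^{-\Gamma})$, and $e^\Gamma+e^{-\Gamma}\succeq2I+\Gamma^2$.
\end{proof}

\section{Quantized Decentralized Secant C-ALADIN}\label{sec:alg}
\subsection{Algorithm Development}
Algorithm~\ref{alg} has three parameters: the initial penalty $\rho>0$, the weight $\beta>0$ of that initial guess, and the number $\tau\ge1$ of iterations between matrix updates. We call each such group of $\tau$ iterations an epoch. The agents share a residual scale $\sigma_k$ and an integer $\omega_k$ that bounds the conditioning of the metrics. From these they compute
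\begin{equation}\label{eq:levels}
\begin{gathered}
\varepsilon_k=\frac1{5\tau^2(\lfloor k/\tau\rfloor+1)^2},\qquad \theta_k=\frac{\varepsilon_k}{15\omega_k^3},\\
\Delta^B_k=\frac{\theta_k\rho}{Nn},\qquad\Delta^w_k=\frac{\theta_k\sqrt\rho\,\sigma_k}{Nn},\qquad\Delta^T_k=\frac{\varepsilon_k^3\sigma_k^2}N .
\end{gathered}
\end{equation}
Since $\varepsilon_k\le1/(5(k+1)^2)$, we have $\sum_k\varepsilon_k<1/3$.

\begin{algorithm}[ht]
\caption{Quantized decentralized secant C-ALADIN}\label{alg}
\textbf{Initialization.} Choose common $z^{[0]}$ and $\nu^{[0]}\in\partial h(z^{[0]})$, and multipliers with $\sum_i\lambda_i^{[0]}=\nu^{[0]}$. (For $h=0$, any $z^{[0]}$ and $\lambda^{[0]}=0$ will do.) Set $S_i=(\beta/\rho)I$, $Y_i=\beta\rho I$, $B_i^{[-1]}=B_i^{[0]}=\rho I$ and $\omega_0=1$. Obtain $x_i^{[0]},g_i^{[0]}$ from step 3 with $k=-1$. Let $\sigma_0$ be the largest integer power of two not exceeding $\max_i\sqrt\rho\|x_i^{[0]}-z^{[0]}\|$. If this maximum is zero, $z^{[0]}$ is optimal; stop.

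\textbf{Iteration.} For $k=0,1,\dots$, each agent $i$ performs the following steps.
\begin{enumerate}
\item \emph{Aggregation.} Form $w_i=B_i^{[k]}(x_i^{[k]}-z^{[k]})-g_i^{[k]}-\lambda_i^{[k]}$, $\hat w_i=\lfloor w_i\rfloor_{\Delta_k^w}$ and $\hat B_i=\lfloor B_i^{[k]}\rfloor_{\Delta_k^B}$. Obtain $\hat w_\Sigma=\sum_j\hat w_j$ and $\hat B_\Sigma=\sum_j\hat B_j$. The second sum is constant within an epoch and is computed only at its start.
\item \emph{Consensus step.} Compute
\[
z^{[k+1]}=\arg\min_z\ h(z)-(\nu^{[k]}+\hat w_\Sigma)^\top z+\tfrac12\|z-z^{[k]}\|^2_{\hat B_\Sigma}.
\]
With $v=z^{[k+1]}-z^{[k]}$, set $\lambda_i^{[k+1]}=\lambda_i^{[k]}+\hat w_i-\hat B_iv$ and $\nu^{[k+1]}=\nu^{[k]}+\hat w_\Sigma-\hat B_\Sigma v$.
\item \emph{Local step.} Compute
\[
x_i^{[k+1]}=\arg\min_\xi\ f_i(\xi)+(\lambda_i^{[k+1]})^\top \xi+\tfrac12\|\xi-z^{[k+1]}\|^2_{B_i^{[k]}}
\]
and $g_i^{[k+1]}=B_i^{[k]}(z^{[k+1]}-x_i^{[k+1]})-\lambda_i^{[k+1]}$.
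\item \emph{Secant data.} Let $s_i=x_i^{[k+1]}-x_i^{[k]}$ and $y_i=g_i^{[k+1]}-g_i^{[k]}$. Obtain
\[
\gamma_k^{-1}=N\Delta_k^T+\sum_j\big\lfloor s_j^\top B_j^{[k]}s_j+y_j^\top(B_j^{[k]})^{-1}y_j\big\rfloor_{\Delta_k^T},
\]
and set $S_i\leftarrow S_i+\gamma_ks_is_i^\top$ and $Y_i\leftarrow Y_i+\gamma_ky_iy_i^\top$.
\item \emph{Scale.} Obtain
\[
\sigma_{k+1}=\varepsilon_k\sigma_k\max\Big\{1,\ \max_j\big\lfloor\|x_j^{[k+1]}-z^{[k+1]}\|_{B_j^{[k]}}/(\varepsilon_k\sigma_k)\big\rfloor\Big\}.
\]
\item \emph{Matrix update.} If $\tau$ divides $k+1$, set $B_i^{[k+1]}=G(S_i,Y_i)$ and obtain the least integer $\omega_{k+1}\ge\omega_k$ with $(\rho/\omega_{k+1})I\preceq B_j^{[k+1]}\preceq\rho\,\omega_{k+1}I$ for all $j$. Otherwise keep $B_i$ and $\omega$ unchanged.
\end{enumerate}
\end{algorithm}

Without rounding and with $h=0$, steps 1--3 are exactly \eqref{eq:CA}. The levels \eqref{eq:levels} ensure
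\begin{equation}\label{eq:qerr}
\sum_i\|\hat B_i-B_i^{[k]}\|\le\theta_k\rho,\qquad\sum_i\|\hat w_i-w_i\|\le\theta_k\sqrt\rho\,\sigma_k,\qquad \hat B_\Sigma\succeq\frac{N\rho}{2\omega_k}I,
\end{equation}
so step 2 is well defined. Each agent updates its multiplier with the same rounded quantities that it contributed to the sums. By the optimality conditions of steps 2 and 3, the relations
\begin{equation}\label{eq:inv}
\sum_i\lambda_i^{[k]}=\nu^{[k]}\in\partial h(z^{[k]}),\qquad g_i^{[k]}=\nabla f_i(x_i^{[k]})
\end{equation}
therefore hold exactly for all $k$.

\subsection{Convergence Analysis}
\subsubsection{Global Convergence Analysis}
Assumptions~\ref{as:net} and~\ref{as:sc} hold throughout this part. Define
\begin{gather*}
\chi=\frac\rho\mu+\frac L\rho\ge2,\qquad \Psi(A)=\frac{\tr A}\rho+\rho\tr A^{-1}-2m\ge0,\\
\Lambda_k=m\log\Big(1+\frac k{2m\beta}\Big),\qquad C_k=32\chi^2\Big(1+\frac{k\chi}{2\beta}\Big)^{1/2}e^{\Lambda_k}.
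\end{gather*}
Note that $C_k$ grows polynomially in $k$. For the stacked secant pair $(s,y)$ of iteration $k$, let $T_k(X)=s^\top Xs+y^\top X^{-1}y$ and
\[
p_k=\frac{2s^\top y}{T_k(B^{[k]})},\qquad \ell_k(A)=\frac{T_k(A)}{2s^\top y},\qquad a_k=\gamma_kT_k(B^{[k]}),\qquad \pi_k=1-a_k(1-p_k).
\]
If $s=0$, set $p_k=\ell_k(A)=1$. The numbers $p_k,a_k,\pi_k$ lie in $[0,1]$. Without quantization, a nonzero step would have $a_k=1$ and $\pi_k=p_k$. The residuals are
\[
E_k=\|x^{[k]}-\bz^{[k]}\|_{B^{[k-1]}},\qquad R_k=\max\{E_k,\sigma_k\}.
\]
Finally, put $\delta_k=\operatorname{dist}(B^{[k-1]},B^{[k]})$. The analysis rests on four lemmas.

\begin{lemma}[Drift and Regret]\label{lem:regret}
For all $k\ge1$,
\begin{equation}\label{eq:drift}
\sum_{j\le k}\delta_j\le\Lambda_k,\qquad \omega_k\le2\Big(1+\frac{k\chi}{2\beta}\Big)^{1/2}.
\end{equation}
Moreover, for every metric $A$,
\begin{equation}\label{eq:regret}
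\sum_{j<k}a_j\big(1-p_j\ell_j(A)\big)\le\beta\Psi(A)+\tau\min\Big\{\Lambda_k,\ \frac1{2\beta}\sum_{j<k}(1-\pi_j)\Big\}.
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:regret}.\end{proof}

\begin{lemma}[One Quantized Iteration]\label{lem:step}
For each $k\ge0$ there is $\tilde p_k\in[0,1)$ with $\tilde p_k\ge\pi_k-3\varepsilon_k$ and
\[
R_{k+1}^2\le e^{\delta_k}(1+\varepsilon_k)^2\,\psi(\tilde p_k)\,R_k^2 .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:step}.\end{proof}

\begin{lemma}[Residual and Error]\label{lem:eb}
We have $R_0^2\le\Ly_0$, and $\mathcal E_k\le8\chi^2\omega_kE_k^2$ for all $k\ge0$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:eb}.\end{proof}

\begin{lemma}[Fit of a Constant Metric]\label{lem:sec}
If $U$ contains $x_i^{[k]}$ and $x_i^{[k+1]}$ for all $i$, and $\kappa(A,U)\le t^2$ with $t\ge1$, then $\ell_k(A)\le(t+1/t)/2$.
\end{lemma}
\begin{proof}
Suppose first that $f_i$ is $C^2$. Then $y_i=H_is_i$, where $H_i$ is the mean of $\nabla^2f_i$ along the step, and $A_i/t\preceq H_i\preceq tA_i$. Apply the inequality $1+\xi^2\le(t+1/t)\xi$, valid on $[1/t,t]$, to the eigenvalues of $A_i^{-1/2}H_iA_i^{-1/2}$. This gives
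\[
s_i^\top A_is_i+y_i^\top A_i^{-1}y_i\le(t+1/t)\,s_i^\top y_i .
\]
In general, mollify $f_i$ with a kernel of small support. The two convexity conditions persist near the segment and the gradients converge, so the inequality passes to the limit. Now sum over $i$.
\end{proof}

\begin{theorem}[Exact Global Convergence of Algorithm~\ref{alg}]\label{thm:global}
Let Assumptions~\ref{as:net} and~\ref{as:sc} hold. For any $\rho,\beta,\tau$ and any initialization of Algorithm~\ref{alg}, the following statements are true.
\begin{enumerate}
\item[(a)] For every metric $A$, with $q=q(\kappa(A,\R^n))$, and every $k\ge1$,
\begin{equation}\label{eq:main}
\mathcal E_k\le C_k\left(q^2+\frac{(1-q^2)\big(\beta\Psi(A)+\tau\Lambda_k\big)+2}k\right)^k\Ly_0 .
\end{equation}
\item[(b)] The iterates converge to $(x^*,z^*,\lambda^*)$, and
\[
\limsup_{k\to\infty}\mathcal E_k^{1/(2k)}\le\frac{\sqrt{\kappa_*}-1}{\sqrt{\kappa_*}+1}.
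\]
\item[(c)] If every $f_i$ is $C^2$ near $z^*$, the convergence is superlinear: $\mathcal E_k^{1/k}\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:global}.\end{proof}

\begin{remark}[A Dimension-Free Bound]\label{rem:free}
If $\mu$ and $L$ are known, take $\rho=\sqrt{\mu L}$, $\beta\ge\tau+\sqrt\kappa$ and $A=\rho I$. Then $\Psi(A)=0$, $\chi=2\sqrt\kappa$, $\Lambda_k\le k/(2\beta)$ and $1-q^2\ge1/\sqrt\kappa$. The $k$th power in \eqref{eq:main} is at most $\exp\big(2-(1-q^2)(k-\tau\Lambda_k)\big)$. Hence
\[
\mathcal E_k\le10^3\,\kappa\sqrt{k+1}\;e^{-k/(2\sqrt\kappa)}\,\Ly_0\qquad(k\ge1).
\]
The superlinearly convergent iterates thus also obey an accelerated linear bound that does not depend on $N$ or $n$.
\end{remark}

An explicit superlinear rate needs a modulus of continuity for the Hessians.

\begin{assumption}[Lipschitz Hessians at the Optimum]\label{as:lip}
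Each $f_i$ is $C^2$, and $\|\nabla^2f_i(\xi)-\nabla^2f_i(z^*)\|\le M\|\xi-z^*\|$ for all $\xi\in\R^n$.
\end{assumption}

\begin{theorem}[Global Superlinear Rate of Algorithm~\ref{alg}]\label{thm:super}
Let Assumptions~\ref{as:net}--\ref{as:lip} hold, and let $H^*$ be the metric with blocks $\nabla^2f_i(z^*)$. For any parameters, any initialization and every $k\ge1$,
\begin{equation}\label{eq:super}
\mathcal E_k\le C_k\left(\frac{\beta\Psi(H^*)+\tau\Lambda_k+\kappa\log\big(1+\frac{8M}L\sqrt{C_k\Ly_0/\rho}\,\big)+2}k\right)^k\Ly_0 .
\end{equation}
If $\beta\ge\tau$, there is also a constant $K$, depending on the problem, the parameters and the initialization, such that $\mathcal E_k\le(K/k)^k$ for all $k\ge1$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:super}.\end{proof}

The numerator in \eqref{eq:super} is $O(\log k)$, and it depends only logarithmically on $M$ and on the initial error. No smoothness or nondegeneracy of $h$ is required.

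\begin{theorem}[Communication]\label{thm:bits}
Let Assumptions~\ref{as:net} and~\ref{as:sc} hold. Each iteration of Algorithm~\ref{alg} uses at most three calls of FQAC and two scalar max-consensus runs. For $\tau=n$, the calls of FQAC carry $3(n+1)/2$ entries per iteration, averaged over an epoch. Every integer transmitted in iteration $k$ has
\[
O\big(\log(Nn(k+\tau)(1+\chi/\beta))\big)
\]
bits, with an absolute implied constant.
\end{theorem}
\begin{proof}See Appendix~\ref{app:bits}.\end{proof}

\begin{remark}[Rate and Word Length]
The order $k\log k$ of the exponent in Theorem~\ref{thm:super} is the best possible at this word length. By comparing volumes, an output determined by $b$ bits has error at least $2^{-b/n}$ for some minimizer in the unit ball. With $O(n)$ aggregated entries of $O(\log k)$ bits per iteration, $b=O(nk\log k)$.
\end{remark}

\begin{remark}[Unknown Network Size]\label{rem:N}
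Let $h=0$ and suppose, as in \cite{DWJR}, that the agents know $D$ and their own out-degrees but not $N$. One max-consensus run gives the largest out-degree $d_{\max}$, and hence $\bar N=(1+d_{\max})^D\ge N$. An average of $N$ integers has denominator at most $\bar N$, and distinct fractions of this kind differ by at least $\bar N^{-2}$. FQAC with level $1/(5\bar N^2d)$ therefore identifies the average exactly.

Now replace $N$ by $\bar N$ in the algorithm, and each sum by $\bar N$ times the average. The update of $z$ is unchanged and the rounding bounds still hold. Every $\gamma_k$ is multiplied by $N/\bar N$, which by Lemma~\ref{lem:gm}(a) amounts to replacing $\beta$ by $\beta\bar N/N$. Our theorems hold with this value of $\beta$, and with $\bar N$ in the word length. In particular, Theorem~\ref{thm:global}(a,b) needs no assumption beyond those of \cite[Theorem 4]{DWJR}.
\end{remark}

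\subsubsection{Local Convergence Analysis}
We now replace Assumption~\ref{as:sc} by the second-order condition used in \cite{DWJR} for non-convex costs.

\begin{theorem}[Local Superlinear Convergence of Algorithm~\ref{alg}]\label{thm:local}
Let Assumption~\ref{as:net} hold. Suppose that $-\sum_i\nabla f_i(z^*)\in\partial h(z^*)$, and that each $f_i$ is $C^2$ near $z^*$ with $\nabla^2f_i(z^*)\succ0$. For any $\rho,\beta,\tau$, there are a closed ball $U$ centered at $z^*$ and a number $\eta>0$ with the following property. If $\Ly_0\le\eta$ and step 3 minimizes over $U$, then $\mathcal E_k^{1/k}\to0$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:local}.\end{proof}

\section{Examples}\label{sec:ex}
Two examples show that the algorithms of \cite{DWJR} must be modified to obtain Theorem~\ref{thm:global}. Both have $h=0$, identical agents and exact communication. The multipliers start at zero and remain zero.

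\subsection{Constant Scalar Penalty}
Let $f_i(\xi)=\frac12\xi^\top H\xi$ with $H=\operatorname{diag}(\mu,L)$ and $\mu<L$. Iteration \eqref{eq:CA} with $B_i=\rho I$ becomes
\[
z^+=(\rho I-H)(\rho I+H)^{-1}z .
\]
Its spectral radius is at least $q(\kappa)>0$ for every $\rho$. First-order C-ALADIN is thus only linearly convergent here, whereas Theorem~\ref{thm:super} applies with $M=0$.

\subsection{The BFGS Update}
Algorithm 1 of \cite{DWJR} uses the penalty $\rho$ in the local step and BFGS matrices in the consensus step. For every $\rho$ it can cycle under Assumptions~\ref{as:sc} and~\ref{as:lip}. We adapt the classical four-cycle of the secant method.

Let $n=1$, $\varphi=(1+\sqrt5)/2$ and $b=3\varphi+2$. Take $f_i'=\rho\phi$, where $\phi$ is smooth and odd, has positive derivative, is affine near $\pm\infty$, and satisfies $\phi(1)=1$ and $\phi(b)=\varphi$. The local step solves $x+\phi(x)=z$, and BFGS returns the secant slope.

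Start with $x=b$ and $z=2$. The local step gives $x=1$, and the consensus step gives $z=1-(b-1)/(\varphi-1)=-b-\varphi$. The next local step gives $x=-b$, and then $z=-b+\varphi(b+1)/(\varphi+1)=-2$. This is the negative of the initial state, so the iteration has period four.

\section{Conclusion}\label{sec:con}
With a geometric-mean secant update and quantization levels that follow the residual, decentralized C-ALADIN converges globally to the exact optimum. It matches the contraction factor guaranteed for the best constant metric, and it is superlinear for $C^2$ costs.

Three costs remain. Each agent stores $n\times n$ matrices and computes a geometric mean once per epoch. The number of iterations before the superlinear bound takes effect grows with $Nn$, and we do not know whether the factor $N$ is necessary. Finally, as in \cite{DWJR}, rates are stated per outer iteration, and we do not bound the number of rounds inside FQAC.

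\appendices
\section{Proof of Lemma~\ref{lem:regret}}\label{app:regret}
Split $\{0,\dots,k-1\}$ into epochs, the last of which may be incomplete. For one epoch $J$, let $S,Y$ and $S^+,Y^+$ be the block-diagonal matrices at its start and end. Let $B,W$ and $B^+,W^+$ be the corresponding matrices from Lemma~\ref{lem:gm}. Then $B^{[j]}=B$ for $j\in J$. For an incomplete epoch, $B^+$ is used only in the analysis.

Put $\delta=\operatorname{dist}(B,B^+)$, $\Phi(X)=\tr(SX)+\tr(YX^{-1})$ and $V=\Phi(B)=2\tr W$. Define $\Phi^+$ and $V^+$ likewise. For every metric $X$,
\begin{equation}\label{eq:Phi}
\Phi^+(X)=\Phi(X)+\sum_{j\in J}\gamma_jT_j(X).
\end{equation}
Initially $W=\beta I$, $V=2m\beta$ and $\Phi(A)=2m\beta+\beta\Psi(A)$. The subscript ``end'' refers to the end of the last epoch.

\emph{Drift.} All eigenvalues of $Y^{-1}Y^+$ are at least one, so $Y\preceq Y^+\preceq(\det Y^+/\det Y)\,Y$. The same holds for $S$. Lemma~\ref{lem:gm}(a) gives
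\[
\Big(\frac{\det S^+}{\det S}\Big)^{-1/2}B\preceq B^+\preceq\Big(\frac{\det Y^+}{\det Y}\Big)^{1/2}B .
\]
Since $(\det W)^2=\det S\det Y$, it follows that $\delta\le\log(\det W^+/\det W)$. Also $V^+\le\Phi^+(B)=V+\sum_{j\in J}a_j$, so $V_{\rm end}\le2m\beta+k$. Summing over epochs and using the arithmetic-geometric mean inequality,
\begin{equation}\label{eq:sumdelta}
\sum_{\rm epochs}\delta\le\log\frac{\det W_{\rm end}}{\beta^m}\le m\log\frac{\tr W_{\rm end}}{m\beta}\le\Lambda_k .
\end{equation}
This proves the first part of \eqref{eq:drift}.

The pair of iteration $j$ satisfies $2\gamma_js^\top y\le a_j\le1$. By \eqref{eq:coco}, $\gamma_j\|y\|^2\le L/2$ and $\gamma_j\|s\|^2\le1/(2\mu)$. With $t=1+k\chi/(2\beta)$, during the first $k$ iterations we thus have
\[
\beta\rho I\preceq Y\preceq t\beta\rho I,\qquad (\beta/\rho)I\preceq S\preceq t(\beta/\rho)I .
\]
By Lemma~\ref{lem:gm}(a), $\rho t^{-1/2}I\preceq G(S,Y)\preceq\rho t^{1/2}I$. Hence $\omega_k\le\lceil\sqrt t\,\rceil\le2\sqrt t$.

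\emph{Regret.} Since $\gamma_jT_j(A)=a_jp_j\ell_j(A)$, minimality of $V_{\rm end}$ and \eqref{eq:Phi} give
\begin{equation}\label{eq:Vup}
V_{\rm end}\le2m\beta+\beta\Psi(A)+\sum_{j<k}a_jp_j\ell_j(A).
\end{equation}
We bound the increments of $V$ from below in two ways. First, $\Phi(B^+)\ge V$ and $T_j(B^+)\ge e^{-\delta}T_j(B)\ge(1-\delta)T_j(B)$. Thus
\begin{equation}\label{eq:V1}
V^+-V\ge\sum_{j\in J}a_j-\tau\delta .
\end{equation}

Second, write $B^+=B^{1/2}e^\Gamma B^{1/2}$, so that $\|\Gamma\|=\delta$. The matrix $W^2$ is similar to $SY$, whose eigenvalues are at least $\beta^2$. Hence $\Phi(B^+)\ge V+\beta\delta^2$ by Lemma~\ref{lem:gm}(b). For the pair of iteration $j$, put $\tilde s=B^{1/2}s$ and $\tilde y=B^{-1/2}y$. Then $\|\tilde s\pm\tilde y\|^2=T_j(B)(1\pm p_j)$. From $e^{\pm\Gamma}\succeq I\pm\Gamma$ we get
\[
T_j(B^+)\ge T_j(B)+(\tilde s-\tilde y)^\top\Gamma(\tilde s+\tilde y)\ge T_j(B)\Big(1-\delta\sqrt{1-p_j^2}\Big).
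\]
Let $b=\sum_{j\in J}a_j\sqrt{1-p_j^2}$. By Cauchy--Schwarz and $a_j\le1$, we have $b^2\le2\tau\sum_{j\in J}a_j(1-p_j)$. Since $\beta\delta^2-b\delta\ge-b^2/(4\beta)$,
\begin{equation}\label{eq:V2}
V^+-V\ge\sum_{j\in J}a_j-\frac\tau{2\beta}\sum_{j\in J}(1-\pi_j).
\end{equation}
Sum \eqref{eq:V1} or \eqref{eq:V2} over the epochs, and use \eqref{eq:sumdelta} and \eqref{eq:Vup}. This yields both bounds in \eqref{eq:regret}. \hfill$\square$

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}
We omit the index $k$ and mark $k+1$ by a superscript $+$. Put $B_-=B^{[k-1]}$, $\alpha=\exp(\delta_k/2)$, $e=x-\bz$ and $d=\bz^+-x$. Define the rounding error
\[
\zeta_i=(\hat w_i-w_i)-(\hat B_i-B_i)v,\qquad Z=\|\zeta\|_{B^{-1}} .
\]
The previous local step and the present steps 1 and 2 give
\begin{equation}\label{eq:lam}
\lambda=-g-B_-e,\qquad w=(B+B_-)e,\qquad\lambda^+=-g-Bd+\zeta .
\end{equation}

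\emph{The rounding error.} The eigenvalues of $B$ and $B_-$ lie in $[\rho/\omega,\rho\omega]$, so $\|w\|\le2\sqrt\rho\,\omega^{3/2}E$. By \eqref{eq:qerr} and $N\ge2$,
\[
\|\hat w_\Sigma\|\le\sqrt N\|w\|+\theta\sqrt\rho\,\sigma\le2N\sqrt\rho\,\omega^{3/2}R .
\]
Monotonicity of $\partial h$ and \eqref{eq:inv} give
\begin{equation}\label{eq:mono}
0\le(\nu^+-\nu)^\top v=(\hat w_\Sigma-\hat B_\Sigma v)^\top v=(\lambda^+-\lambda)^\top(d+e).
\end{equation}
Thus $\|v\|\le\|\hat w_\Sigma\|/\lambda_{\min}(\hat B_\Sigma)\le4\omega^{5/2}R/\sqrt\rho$. By \eqref{eq:qerr} again,
\begin{equation}\label{eq:Z}
Z\le\sqrt{\omega/\rho}\,\big(\theta\sqrt\rho\,\sigma+\theta\rho\|v\|\big)\le5\theta\omega^3R=\varepsilon R/3 .
\end{equation}

\emph{The consensus step.} Insert \eqref{eq:lam} into the last expression of \eqref{eq:mono} to obtain
\[
\|d\|_B^2\le E^2+d^\top(B_--B)e+\zeta^\top(d+e).
\]
Simultaneous diagonalization of $B$ and $B_-$ shows that $d^\top(B_--B)e\le(\alpha-1/\alpha)\|d\|_BE$. Also $\|e\|_B\le\alpha E$. Therefore
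\[
(\|d\|_B-\alpha E)(\|d\|_B+E/\alpha)\le Z(\|d\|_B+\alpha E).
\]
If $\|d\|_B>\alpha E$, the right side is at most $2Z\|d\|_B$. In all cases, then,
\begin{equation}\label{eq:d}
\|d\|_B\le\alpha E+2Z .
\end{equation}

\emph{The local step.} We have $e^+=s-d$ and $g^+=-Be^+-\lambda^+$. Together with \eqref{eq:lam}, these give
\begin{equation}\label{eq:cayley}
s+B^{-1}y=2d-B^{-1}\zeta,\qquad 2e^+=s-B^{-1}y-B^{-1}\zeta .
\end{equation}
Let $T=T_k(B)$. Then $\|s\pm B^{-1}y\|_B^2=T(1\pm p)$, and step 4 ensures $T\le\gamma^{-1}\le T+\varepsilon^3\sigma^2$. We choose $\tilde r\in[\varepsilon,1]$ below and set $\tilde p=\psi(\tilde r^2)$. Note that $\psi$ is its own inverse on $[0,1]$ and that $r\mapsto\psi(r^2)$ is $2$-Lipschitz.

Suppose that $T\ge\varepsilon^2\sigma^2$, and let $r=\sqrt{\psi(p)}\le1$. By \eqref{eq:Z}--\eqref{eq:cayley},
\[
E^+\le r\big(\|d\|_B+Z/2\big)+Z/2\le r\alpha E+3Z\le\alpha(r+\varepsilon)R .
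\]
Take $\tilde r=\min\{1,r+\varepsilon\}$. Then $r+\varepsilon\le(1+\varepsilon)\tilde r$ and $\tilde p\ge p-2\varepsilon$. Moreover $a\ge1/(1+\varepsilon)$, so $\pi\le p+\varepsilon$ and $\tilde p\ge\pi-3\varepsilon$.

Suppose instead that $T<\varepsilon^2\sigma^2$. Then $E^+\le(\sqrt T+Z)/2\le\varepsilon R$. Take $\tilde r=\varepsilon$, so that $\tilde p\ge1-2\varepsilon\ge\pi-3\varepsilon$.

In both cases $E^+\le\alpha(1+\varepsilon)\tilde rR$. Step 5 gives $\sigma^+\le\max\{\varepsilon\sigma,E^+\}$, and $\varepsilon\sigma\le\tilde rR$. Hence $R^+\le\alpha(1+\varepsilon)\tilde rR$, which is the claim. \hfill$\square$

\section{Proof of Lemma~\ref{lem:eb}}\label{app:eb}
Use the norm $|(a,b)|^2=\rho\|a\|^2+\|b\|^2/\rho$ on pairs, and the notation $e,B_-$ of Appendix~\ref{app:step}. Put $u=x-x^*$, $u'=g+\lambda^*$ and $\xi=|(u,u')|$. By \eqref{eq:coco}, $\xi^2\le\chi\,u^\top u'$. Also
\[
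\bz-x^*=u-e,\qquad \lambda-\lambda^*=-u'-B_-e,\qquad |(e,B_-e)|\le\sqrt{2\omega}\,E .
\]
Monotonicity of $\partial h$ gives $(\lambda-\lambda^*)^\top(\bz-x^*)\ge0$. Hence
\[
u^\top u'\le e^\top u'-u^\top B_-e+E^2\le\sqrt{2\omega}\,E\xi+E^2 ,
\]
and so $\xi\le(\chi\sqrt{2\omega}+\sqrt\chi)E$. Since $\chi\ge2$ and $\omega\ge1$,
\[
\sqrt{\mathcal E_k}\le\xi+\sqrt{2\omega}\,E\le2\sqrt2\,\chi\sqrt\omega\,E .
\]

At $k=0$ we have $R_0=E_0$ and $B_-=\rho I$. Let $b_\pm=\rho(\bz-x^*)\pm(\lambda-\lambda^*)$. Then $b_-=\rho u+u'$ and $2\rho e=(\rho u-u')-b_+$. Since $u^\top u'\ge0$, we have $\|\rho u-u'\|\le\|b_-\|$. Therefore
\[
\rho^2\|e\|^2\le\tfrac12\big(\|b_-\|^2+\|b_+\|^2\big)=\rho\Ly_0,
\]
that is, $E_0^2\le\Ly_0$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:global}}\label{app:global}
Let $P_k=\sum_{j<k}\pi_j$. Multiply the inequalities of Lemma~\ref{lem:step}, and use \eqref{eq:drift}, Lemma~\ref{lem:eb} and $\prod_j(1+\varepsilon_j)^2\le e^{2/3}<2$. For all $k\ge0$ this gives
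\begin{equation}\label{eq:prod}
\mathcal E_k\le C_k\Ly_0\prod_{j<k}\psi(\tilde p_j),\qquad\sum_{j<k}\tilde p_j\ge P_k-1 .
\end{equation}
The function $\log\psi=-2\operatorname{artanh}$ is concave and decreasing on $[0,1)$. By Jensen's inequality, for $k\ge1$,
\begin{equation}\label{eq:jensen}
\mathcal E_k\le C_k\Ly_0\;\psi\big(\max\{P_k-1,0\}/k\big)^k .
\end{equation}

Fix a metric $A$ and a number $t\ge1$. Put $c=(t+1/t)/2$ and $q=(t-1)/(t+1)$, so that $\psi(1/c)=q^2$ and $(1-q^2)c\le2$. Define
\[
X_k=\sum_{j<k}\pi_j\max\{\ell_j(A)-c,0\}.
\]
Since $c\ge1$ and $a_jp_j\le\pi_j$,
\[
1-c\pi_j\le a_j(1-cp_j)\le a_j\big(1-p_j\ell_j(A)\big)+\pi_j\max\{\ell_j(A)-c,0\}.
\]
Summing and using \eqref{eq:regret}, we obtain $(P_k-1)/k\ge(1-u)/c$, where
\[
u=\frac{\beta\Psi(A)+\tau\Lambda_k+X_k+c}{k}.
\]
The function $u\mapsto\psi((1-u)/c)$ is convex on $[0,1]$, with endpoint values $q^2$ and $1$. It is therefore at most $q^2+(1-q^2)u$. If $u>1$, this expression exceeds one and still bounds the factor $\psi$ in \eqref{eq:jensen}. Consequently,
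\begin{equation}\label{eq:master}
\mathcal E_k\le C_k\left(q^2+\frac{(1-q^2)\big(\beta\Psi(A)+\tau\Lambda_k+X_k\big)+2}k\right)^k\Ly_0 .
\end{equation}

For (a), take $t^2=\kappa(A,\R^n)$. Then $X_k=0$ by Lemma~\ref{lem:sec}.

For (b), note that $q<1$, $\Lambda_k=O(\log k)$ and $C_k^{1/k}\to1$. Part (a) thus gives $\mathcal E_k\to0$. Now fix any $A$ and any open convex $U\ni z^*$, and take $t^2=\kappa(A,U)$. All local iterates eventually lie in $U$, so $X_k$ is bounded by Lemma~\ref{lem:sec}. By \eqref{eq:master}, $\limsup_k\mathcal E_k^{1/(2k)}\le q(\kappa(A,U))$. Take the infimum over $A$ and $U$.

For (c), take $A_i=\nabla^2f_i(z^*)$. By continuity of the Hessians, $\kappa(A,U)\to1$ as $U$ shrinks to $z^*$. Hence $\kappa_*=1$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:super}}\label{app:super}
Apply \eqref{eq:master} with $A=H^*$ and $t=1$, so that $c=1$ and $q=0$. It remains to bound $X_k$. Let
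\[
d_j=\max\{\|x^{[j]}-x^*\|,\ \|x^{[j+1]}-x^*\|\}.
\]
The block-diagonal mean Hessian $H$ along step $j$ satisfies $\|H-H^*\|\le Md_j$. Both $H$ and $H^*$ lie between $\mu I$ and $LI$. Hence $H^*/t_j\preceq H\preceq t_jH^*$ with $t_j=\min\{\kappa,1+Md_j/\mu\}$. The computation in Lemma~\ref{lem:sec} gives
\begin{equation}\label{eq:ell}
0\le\ell_j(H^*)-1\le\frac{(t_j-1)^2}{2t_j}\le\frac\kappa2\min\Big\{1,\frac{Md_j}L\Big\}.
\end{equation}

Fix $k$. By \eqref{eq:prod}, $\psi(p)\le e^{-2p}$ and monotonicity of $C_k$ and $P_k$,
\[
d_j\le e^{1-P_j}\sqrt{C_k\Ly_0/\rho}\qquad(j<k).
\]
Put $b=(8M/L)\sqrt{C_k\Ly_0/\rho}$. Since $e^2<8$ and $\pi_j\le1$, we have $Md_j/L\le be^{-\xi}$ for all $\xi\in[P_j,P_{j+1}]$. This interval has length $\pi_j$. Therefore
\[
X_k\le\frac\kappa2\int_0^\infty\min\{1,be^{-\xi}\}\,d\xi\le\kappa\int_0^\infty\frac{be^{-\xi}}{1+be^{-\xi}}\,d\xi=\kappa\log(1+b),
\]
which proves \eqref{eq:super}.

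Now let $\beta\ge\tau$. By Theorem~\ref{thm:global}(b), $\sum_jd_j<\infty$. Hence $X_\infty=\sup_kX_k$ is finite by \eqref{eq:ell}. The second bound in \eqref{eq:regret} gives
\[
k-P_k=\sum_{j<k}a_j(1-p_j)\le\beta\Psi(H^*)+\tfrac12(k-P_k)+X_\infty .
\]
Thus $P_k-1\ge k-K_0$, where $K_0=2\beta\Psi(H^*)+2X_\infty+1$. By \eqref{eq:jensen} and $\psi(p)\le1-p$, we get $\mathcal E_k\le C_k\Ly_0(K_0/k)^k$. Take $K=K_0\sup_{k\ge1}(C_k\Ly_0)^{1/k}$, which is finite. \hfill$\square$

\section{Proof of Theorem~\ref{thm:bits}}\label{app:bits}
Each iteration sums one vector with $n$ entries and one scalar, and each epoch sums one symmetric matrix. For $\tau=n$ this gives $n+1+(n+1)/2$ entries per iteration. Max-consensus is used in steps 5 and 6.

For the word length, use the notation of Appendix~\ref{app:step}. The initialization and step 5 ensure $\|e_i\|_{B_i^{[k-1]}}\le2\sigma$ for all $i$. Hence $R\le2\sqrt N\sigma$ and $\|w_i\|\le4\sqrt\rho\,\omega^{3/2}\sigma$. Also $\alpha\le\omega$. By \eqref{eq:Z}--\eqref{eq:cayley},
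\[
\sqrt T\le\|s+B^{-1}y\|_B\le2\alpha E+5Z\le3\omega R,\qquad E^+\le2\omega R .
\]
Up to an additive one, the integer inputs for $\hat B_i$, for $\hat w_i$, and for steps 4 and 5 are therefore bounded in absolute value by
\[
\frac{Nn\omega}\theta,\qquad\frac{4Nn\omega^{3/2}}\theta,\qquad\frac{36N^2\omega^2}{\varepsilon^3},\qquad\frac{4\sqrt N\omega}\varepsilon,
\]
respectively. The inputs of step 6 are at most $\omega_{k+1}$.

Exact summation scales its inputs by at most $5Nn^2$. FQAC doubles these integers and then only splits them into pieces of the same sign, adds pieces, and compares rounded quotients. In each coordinate, the total absolute mass never increases. All transmitted integers are thus bounded by a fixed polynomial in $N$, $n$, $\omega_{k+1}$ and $1/\varepsilon_k$. The claim follows from \eqref{eq:drift} and $1/\varepsilon_k\le5(k+\tau)^2$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}
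Let $Q_i$ be the second-order Taylor polynomial of $f_i$ at $z^*$. Let $\phi$ be a smooth function that equals one on the unit ball and vanishes outside the ball of radius two. For small $r>0$, define on $\R^n$
\[
\tilde f_i(\xi)=Q_i(\xi)+\phi\big((\xi-z^*)/r\big)\big(f_i(\xi)-Q_i(\xi)\big).
\]
On the ball of radius $2r$ about $z^*$, the function $f_i-Q_i$ and its first two derivatives are $o(r^2)$, $o(r)$ and $o(1)$. Hence $\nabla^2\tilde f_i\to\nabla^2f_i(z^*)$ uniformly on $\R^n$ as $r\to0$. Fix $r$ so small that every $\tilde f_i$ satisfies Assumption~\ref{as:sc}, and let $U$ be the closed ball of radius $r$ about $z^*$. Then $\tilde f_i=f_i$ on $U$, and the modified problem has the same $z^*$ and $\lambda^*$.

Run Algorithm~\ref{alg} on the $\tilde f_i$. By Theorem~\ref{thm:global}(a) and Lemma~\ref{lem:eb}, $\sup_{k\ge0}\mathcal E_k\le C\Ly_0$, with $C$ independent of the initialization. If $\Ly_0\le\eta:=\rho r^2/(2C)$, every $x_i^{[k]}$ lies in the interior of $U$. It is then also the unique minimizer over $U$ of the local problem for $f_i$. By induction the two runs coincide, and Theorem~\ref{thm:global}(c) applies. \hfill$\square$

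\end{document}
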